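# Exact Rates and the Price of Interpolation for Noiseless Kernel Ridge Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** When labels are exact, kernel ridge regression (KRR) is usually run with a tiny ridge or with none. For random inputs, this is known to be nearly minimax optimal if the target lies in the reproducing kernel Hilbert space (RKHS) and the error norm is no stronger than the RKHS norm. We study rougher targets and stronger norms, for Sobolev (Matérn) kernels of smoothness $\nu>1$ in dimension $d\ge2$.

We prove that in these cases every polynomial amount of under-regularization multiplies the worst-case error by a power of the sample size. We determine this power exactly when $\nu<2$ or $\nu$ is an integer, and on explicit parameter ranges for every other $\nu$. The loss is attained at small clusters of inputs that lie close to a smooth curve. It also affects a single target. For $\nu\ge2$, the interpolant of a Matérn field of smoothness $\tau<\nu$ converges uniformly if $\tau>2d/(4d-1)$ and diverges if $\tau<2d/(4d-1)$. The main tool is a sharp estimate for the probability that a cluster is ill-conditioned, obtained by exchanging the positions of the points for quadrature weights.

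**MSC2020 Math Subject Classifications:** 41A05, 41A25, 46E22, 60D05, 62G08

## 1. Introduction

We study the recovery of a function $f^*$ from its exact values at $n$ independent random inputs $x_1,\dots,x_n$. Given a kernel $k$ with RKHS $\mathcal H$, KRR returns

$$\hat f_\lambda=\operatorname*{argmin}_{f\in\mathcal H}\ \frac1n\sum_{i=1}^n\big(f(x_i)-f^*(x_i)\big)^2+\lambda\|f\|_{\mathcal H}^2. \tag{1}$$

For $\lambda=0$ this is read as the minimum-norm interpolant, also called the radial basis function interpolant or the kriging predictor.

Long, Peng and Wu [10] analyzed (1) in the scale of interpolation spaces $\mathcal H^s$. If the eigenvalues of the kernel decay like $j^{-\beta}$, no method has worst-case squared $\mathcal H^p$ error of smaller order than $n^{-\beta(s-p)}$ on the unit ball of $\mathcal H^s$. They showed that KRR essentially attains this rate for $0\le p\le s\le2$, subject to summability and degrees-of-freedom conditions.

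Their theorem treats the ridge in two different ways. For $p\le1\le s$, it allows every $\lambda$ below a critical penalty $\lambda_n\approx n^{-\beta}$, including zero. In the misspecified regime $s<1$ and the extra-smoothness regime $p>1$, it requires $\lambda\ge\lambda_n$. Their experiments with the Brownian kernel show no need for this restriction, and they recommend the smallest available ridge. This leads to the question:

> *With exact labels at random inputs, is regularization ever necessary, and what is lost without it?*

### 1.1 Our Contribution

Let $\mathcal H$ be the Sobolev space of order $r=\nu+d/2$, with $\nu>1$ and $d\ge2$. Put $\tau=r\min(s,2-p)-d/2$. The two regimes in question correspond to $0<\tau<\nu$.

**Regularization is necessary.** For every such $\tau$ and every $\ell\in(0,\infty]$, KRR with $\lambda=n^{-\beta-2\ell}$ misses the minimax rate by a power of $n$. Thus the condition $\lambda\ge\lambda_n$ of [10] is sharp on the polynomial scale.

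**The exact price.** For integer $\nu$, the worst-case squared error is $n^{-\beta(s-p)+2\chi+o(1)}$, where

$$\chi=\max_{1\le a\le\nu}(a-\tau)\min\Big\{\frac1{c(a)},\frac\ell a\Big\},\qquad c(a)=a+(d-1)\sum_{j\ge0}(a-j)_+. \tag{2}$$

In particular, for interpolation,

$$\chi=\max_{m=1,\dots,\nu}\ \frac{m-\tau}{m+(d-1)\,m(m+1)/2}.$$

The $m$-th term comes from $m+1$ nearby inputs on a smooth curve. We also obtain the exact exponent for all $\nu\in(1,2)$, which includes the Matérn-$3/2$ kernel. For non-integer $\nu>2$, we obtain it on explicit ranges, including interpolation whenever $\nu\ge2\tau+2$. Outside those ranges our upper and lower exponents are both positive but need not agree.

**A divergence threshold for a single target.** The same exponent governs the uniform error for one realization of a Gaussian field. For every $\nu\ge2$, interpolation passes from divergence to convergence at field smoothness $2d/(4d-1)$.

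**Remark 1.1 (An example).** Take the Matérn-$5/2$ kernel in the plane. On the unit ball of $H^{3/2}$, tuned KRR has $L^2$ error $n^{-3/4+o(1)}$, whereas interpolation has error $n^{-9/20+o(1)}$. For a Gaussian field with exponential covariance, the uniform error of the interpolant grows like $n^{1/20+o(1)}$.

**Technical innovations.** The upper bound must cover all clusters, including those near singular varieties and those with several length scales. We avoid classifying them. Lemma 3.3 bounds the measure of a set of point positions by the logarithmic measure of a set of quadrature weights. This turns a nonlinear problem about multivariate Vandermonde matrices into a linear problem in one variable.

### 1.2 Related Work

**KRR in the noiseless regime.** Learning curves for a fixed target in $L^2$ are studied in [3, 9, 12]. Uniform bounds for all $(s,p)$ are due to [10], from which we take the symmetry $(s,p)\leftrightarrow(2-p,2-s)$. Random points are optimal for Sobolev approximation up to at most a logarithm [7], so the loss found here belongs to the estimator. We make no claim about the $L^2$ error for a fixed target.

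**Interpolation outside the native space.** The closest earlier bound is due to Narcowich, Ward and Wendland [11], whose splitting into low and high frequencies we also use. It was carried over to Gaussian process regression in [14, 16, 18]. These estimates contain the mesh ratio to the power $\nu-\tau$, which is $n^{(\nu-\tau)/d+o(1)}$ for random inputs. We show that a polynomial loss does occur, and that its exponent is smaller by a factor of at least $\nu$. Recent work treats norms stronger than the native norm [6] and inverse theorems for quasi-uniform points [17].

**Clustered nodes.** The dependence of kernel and Vandermonde matrices on the geometry of a given cluster is studied in [2, 8]. We need the measure of the set of bad clusters. Counting incident pairs with the area formula and Bézout's theorem is a familiar device in harmonic analysis; see [4]. To our knowledge, Lemma 3.3 and Theorem 3.2 are new.

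### 1.3 Notations

We write $A\lesssim B$ if $A\le CB$, and $A\asymp B$ if both directions hold. The symbol $|\cdot|$ denotes the Euclidean norm or Lebesgue measure, and $\mathbb B$ is the closed unit ball of $\mathbb R^d$. Sobolev and Hölder spaces are denoted by $H^\alpha$ and $C^b$.

An event holds *with high probability* if its probability tends to one. The statement $R_n\le n^{\alpha+o(1)}$ means that for every $\eta>0$ we have $R_n\le n^{\alpha+\eta}$ with high probability. Lower bounds and equalities are read in the same way.

## 2. Preliminaries

**Assumption 2.1.** The set $\mathcal X\subset\mathbb R^d$, $d\ge2$, is the closure of a bounded Lipschitz domain. The inputs are i.i.d. from a distribution $\rho$ on $\mathcal X$ whose density is bounded above and away from zero.

**Assumption 2.2.** We have $\mathcal H=H^r(\mathcal X)$ with equivalent norms, where $r=\nu+d/2$ and $\nu>1$.

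The Matérn kernel of smoothness $\nu$ is an example. Translation invariance is not required.

**The interpolation spaces.** Let $(\mu_j,e_j)$ be the eigenpairs of the integral operator of $k$ on $L^2(\rho)$, and let $\|f\|_{\mathcal H^s}^2=\sum_j\mu_j^{-s}\langle f,e_j\rangle_\rho^2$. Then $\mu_j\asymp j^{-\beta}$ with $\beta=2r/d$. For $0\le s\le1$, we have $\mathcal H^s=H^{rs}(\mathcal X)$ with equivalent norms, by [13, Theorem 4.6] and real interpolation of Sobolev spaces.

**The errors.** Define

$$\mathcal E_{s,p}=\sup_{\|f^*\|_{\mathcal H^s}\le1}\|\hat f_\lambda-f^*\|_{\mathcal H^p}^2,\qquad \mathcal E_s^{\sup}=\sup_{\|f^*\|_{\mathcal H^s}\le1}\|\hat f_\lambda-f^*\|_\infty^2 .$$

**Assumption 2.3.** We have $0\le p\le s\le2$ and $1/\beta<\min(s,2-p)<1$. The ridge is $\lambda=n^{-\beta-2\ell}$ with $\ell\in(0,\infty]$, where $\ell=\infty$ means $\lambda=0$.

The bound $\min(s,2-p)>1/\beta$ is the summability condition of [10]. The bound $\min(s,2-p)<1$ says that $s<1$ or $p>1$. These three assumptions are in force throughout. We set

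$$t=r\min(s,2-p),\qquad \tau=t-d/2\in(0,\nu).$$

## 3. The Amplification Factor of a Cluster

Let $Z=(z_1,\dots,z_N)\in\mathbb B^N$. We identify $w\in\mathbb R^N$ with the measure $\sum_iw_i\delta_{z_i}$, and write $\mathcal Fw(\xi)=\sum_iw_ie^{\mathrm i\xi\cdot z_i}$.

**Definition 3.1 (Amplification factor).** Let $\Theta_Z(\xi)$ be the supremum of $|\mathcal Fw(\xi)|$ over all $w$ such that $|\sum_iw_iQ(z_i)|\le\max_{\mathbb B}|Q|$ for every polynomial $Q$ of degree less than $N$.

By duality, $\Theta_Z(\xi)$ measures how large a polynomial must be to agree with a plane wave on $Z$.

**Theorem 3.2 (Cluster estimate).** For integers $N,m\ge1$ there is $C=C(d,N,m)$ such that, whenever $K\ge2$, $|\xi|\le K$ and $\theta\ge1$,

$$\big|\{Z\in\mathbb B^N:\Theta_Z(\xi)\ge\theta\}\big|\le C(\log K)^C\,\frac1\theta\prod_{j=0}^{m-1}\Big(\frac{K^j}{\theta}\Big)^{d-1}.$$

Moreover, $\Theta_Z(\xi)\le CK^{N-1}$ for almost every $Z$.

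For $\theta=K^a$ and $m=\lceil a\rceil$, the bound is $K^{-c(a)}$ up to logarithms, with $c$ as in (2).

To see that this is sharp for $a=m$, place $m+1$ points at spacing $\asymp1/K$ on a polynomial curve with bounded coefficients, written as a graph over the direction of $\xi$. The $m$-th divided difference along the curve is bounded on polynomials. It has size $K^m$ on the wave when $|\xi|=K$ and the spacing constant is small. These configurations have measure $\asymp K^{-m}K^{-(d-1)m(m+1)/2}=K^{-c(m)}$.

The proof of Theorem 3.2 is in Appendix C.1. It rests on the following inequality.

**Lemma 3.3 (Exchanging positions for weights).** Let $u\in[-1,1]^N$ have distinct entries. For $v\in[-1,1]^N$, define the convex body

$$B(v)=\Big\{w\in\mathbb R^N:\ \Big|\sum_iw_iu_i^jv_i^l\Big|\le1\ \text{ whenever }j+l<N\Big\}.$$

Then, for every Borel set $G\subset\mathbb R^N$,

$$\int_{[-1,1]^N}\frac{|G\cap B(v)|}{|B(v)|}\,dv\le C_N\int_G\frac{dw}{|w_1\cdots w_N|}.$$

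*Proof.* For a set $S$ of $N$ pairs $(j,l)$ with $j+l<N$, let $\Delta_S(v)=|\det(u_i^jv_i^l)_{i\le N,\,(j,l)\in S}|$. Choose $S$ with the largest determinant, which is nonzero because the $u_i$ are distinct. By Cramer's rule, every column $(u_i^jv_i^l)_i$ with $j+l<N$ is a combination of the columns in $S$ with coefficients in $[-1,1]$. So $B(v)$ contains every $w$ whose moments indexed by $S$ are at most $1/N$ in absolute value. Therefore

$$|B(v)|^{-1}\le (N/2)^N\sum_S\Delta_S(v).$$

By Fubini's theorem, it remains to show, for each $S$ and each $w$ with nonzero entries, that

$$\int_{\{v:\,w\in B(v)\}}\Delta_S(v)\,dv\le\frac{C_N}{|w_1\cdots w_N|}. \tag{3}$$

If $w\in B(v)$, its moments of degree $N$ are at most $2^N$ in absolute value. Indeed, the polynomial $\prod_{i\le j}(U-u_i)\prod_{i>j}(V-v_i)$ vanishes at every $(u_i,v_i)$, and it expresses $U^jV^{N-j}$ through monomials of lower degree. Hence the map

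$$v\longmapsto\Big(\frac1{l+1}\sum_iw_iu_i^jv_i^{l+1}\Big)_{(j,l)\in S}$$

sends the domain of integration in (3) into $[-2^N,2^N]^N$. Its Jacobian has absolute value $|w_1\cdots w_N|\,\Delta_S(v)$. By Bézout's theorem, each value has at most $N^N$ preimages with nonzero Jacobian. The area formula gives (3). ∎

For $\nu<2$, the limited smoothness of the kernel gives a stronger bound, proved in Appendix C.2.

**Lemma 3.4.** Let $1<\nu<2$ and $\kappa_*=d-1+d/(\nu-1)$. There is $C=C(d,N,\nu)$ such that the following holds for $K\ge2$ and $y\ge C$. The set of $Z\in\mathbb B^N$ that support a measure $w$ with

$$\|w\|_{H^{-r}(\mathbb R^d)}\le1,\qquad \max_{|\xi|\le K}|\mathcal Fw(\xi)|\ge Ky$$

has measure at most $CK^{-d}y^{-\kappa_*}$.

## 4. Main Results

Define $c_\nu$ on $[0,\nu]$ as follows. It equals $c$ on $[0,\lfloor\nu\rfloor]$. If $\nu$ is not an integer, it is affine on $[\lfloor\nu\rfloor,\nu]$, with

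$$c_\nu(\nu)=c(\lfloor\nu\rfloor)+1+(d-1)\nu .$$

Then $c_\nu\ge c$. Let $c^*=c$ if $\nu\ge2$, and $c^*=c_\nu$ if $\nu<2$. The two exponents are

$$\chi^-=\max_{1\le a\le\nu}(a-\tau)\min\Big\{\frac1{c_\nu(a)},\frac\ell a\Big\},\qquad \chi^+=\max_{1\le a\le\nu}(a-\tau)\min\Big\{\frac1{c^*(a)},\frac\ell a\Big\}.$$

Since $\tau<\nu$ and $c(a)\ge da$, we have $0<\chi^-\le\chi^+\le(\nu-\tau)/(\nu d)$.

### 4.1 Lower Bounds

**Theorem 4.1.** We have $\mathcal E_{s,p}\ge n^{-\beta(s-p)+2\chi^--o(1)}$. If $s<1$, then also $\mathcal E^{\sup}_s\ge n^{-2\tau/d+2\chi^--o(1)}$.

### 4.2 Upper Bounds

**Theorem 4.2.** We have $\mathcal E_{s,p}\le n^{-\beta(s-p)+2\chi^++o(1)}$. If $s<1$, then also $\mathcal E^{\sup}_s\le n^{-2\tau/d+2\chi^++o(1)}$.

The proofs are in Appendix B. The upper bound also holds for $\ell=0$, where $\chi^+=0$ and it recovers the minimax exponent.

### 4.3 Exact Rates

For integers $m\ge0$, let

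$$\tau_m=\frac{(d-1)\,m(m+1)}{2+2(d-1)(m+1)}.$$

This sequence is increasing and satisfies $\tau_m>(m-1)/2$.

**Corollary 4.3.** In each of the following cases $\chi^-=\chi^+=:\chi$, and therefore

$$\mathcal E_{s,p}=n^{-\beta(s-p)+2\chi+o(1)}.$$

1. $\nu\in(1,2)$ or $\nu\in\{2,3,\dots\}$, with $\tau$ and $\ell$ arbitrary.
2. $\lambda=0$ and $\tau\in[\tau_{m-1},\tau_m]$ for an integer $1\le m\le\nu$. Here $\chi=(m-\tau)/c(m)$.
3. $\ell\le\nu/c_\nu(\nu)$. Here $\chi=\ell(1-\tau/\nu)$.

*Proof.* In case 1 we have $c^*=c_\nu$.

For case 2, note that $c$ has slope $1+(d-1)(j+1)$ on $[j,j+1]$. So $(a-\tau)/c(a)$ is nondecreasing there if $\tau\ge\tau_j$, and nonincreasing if $\tau\le\tau_j$. Its maximum is at $a=m$, where $c_\nu=c$.

In case 3, both exponents are at most $\max_a\ell(1-\tau/a)=\ell(1-\tau/\nu)$, and $a=\nu$ attains this value. ∎

For interpolation in the plane with $\nu\ge3$, the first three phases are as follows.

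| Range of $\tau$ | Extremal cluster | $\chi$ |
|---|---|---|
| $(0,1/3]$ | two points | $(1-\tau)/2$ |
| $[1/3,3/4]$ | three points on a curve | $(2-\tau)/5$ |
| $[3/4,6/5]$ | four points on a curve | $(3-\tau)/9$ |

The closest pair of inputs determines the mesh ratio, but it determines the error only in the first phase. Case 2 also shows that the loss saturates in the smoothness of the kernel: once $\nu\ge2\tau+2$, the exponent for interpolation no longer depends on $\nu$.

### 4.4 The Cost of Extra Smoothness

It was shown in [10] that KRR solutions can lie in $\mathcal H^p$ for $1<p<2-1/\beta$. Taking $p=s$ in Theorem 4.1 shows that this extra smoothness is not uniformly controlled without a ridge. The interpolation operator is an orthogonal projection on $\mathcal H^1$. On every other $\mathcal H^s$ with $1/\beta<s<2-1/\beta$, its norm grows polynomially in $n$.

## 5. The Divergence Effect

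The worst target in Theorem 4.1 is concentrated at a bad cluster, so it depends on the inputs. A target that is rough everywhere shows the same loss in the uniform norm, even when it is independent of the inputs.

**Theorem 5.1.** Let $0<\tau<\nu$. Let $f^*$ be a continuous centered Gaussian field, independent of the inputs, whose covariance has RKHS $H^{\tau+d/2}(\mathcal X)$ with an equivalent norm. A Matérn field of smoothness $\tau$ is an example. Then

$$n^{-\tau/d+\chi^--o(1)}\le\|\hat f_\lambda-f^*\|_\infty\le n^{-\tau/d+\chi^++o(1)}.$$

In particular, if $\nu\ge2$, then in probability

$$\|\hat f_0-f^*\|_\infty\longrightarrow\begin{cases}0,&\tau>2d/(4d-1),\\ \infty,&\tau<2d/(4d-1).\end{cases}$$

The proof is in Appendix B.4. Close pairs alone would give the threshold $1/2$. Nearly collinear triples raise it to $2d/(4d-1)$, and Theorem 3.2 shows that no other configuration raises it further.

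## 6. Conclusion and Discussion

For Sobolev kernels with $\nu>1$, exact labels do not remove the need for regularization. In the misspecified and extra-smoothness regimes, the ridge $n^{-\beta}$ attains the minimax exponent, and every polynomially smaller ridge does worse. This is consistent with the experiments of [10]. The Brownian kernel produces piecewise linear interpolants, which never exceed the largest label in absolute value, so the amplification studied here is absent.

Two questions remain open. First, our bounds need not match for non-integer $\nu>2$ outside cases 2 and 3 of Corollary 4.3. For example, $d=2$, $\nu=5/2$, $\tau=3/2$ and $\lambda=0$ give $\chi^-=2/17$ and $\chi^+=1/7$. Second, our lower bound uses a derivative transverse to a curve, so it does not cover $d=1$ or $\nu\le1$.

## References

[1] R. Arcangéli, M. C. López de Silanes, J. J. Torrens. An extension of a bound for functions in Sobolev spaces, with applications to $(m,s)$-spline interpolation and smoothing. *Numer. Math.* 107, 2007.

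[2] S. Barthelmé, K. Usevich. Spectral properties of kernel matrices in the flat limit. *SIAM J. Matrix Anal. Appl.* 42, 2021.

[3] D. Barzilai, O. Shamir. Generalization in kernel regression under realistic assumptions. *ICML*, 2024.

[4] M. Christ. Convolution, curvature, and combinatorics: a case study. *Int. Math. Res. Not.*, 1998.

[5] R. M. Dudley. The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. *J. Funct. Anal.* 1, 1967.

[6] T. Hangelbroek, C. Rieger, G. B. Wright. Kernel approximation beyond the native space – with applications to approximation on manifolds. arXiv:2606.28564.

[7] D. Krieg, M. Sonnleitner. Random points are optimal for the approximation of Sobolev functions. *IMA J. Numer. Anal.* 44, 2024.

[8] S. Kunis, D. Nagel. On the smallest singular value of multivariate Vandermonde matrices with clustered nodes. *Linear Algebra Appl.* 604, 2020.

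[9] Y. Li, H. Zhang, Q. Lin. On the asymptotic learning curves of kernel ridge regression under power-law decay. *NeurIPS*, 2023.

[10] J. Long, X. Peng, L. Wu. Optimal rates and saturation for noiseless kernel ridge regression. arXiv:2402.15718.

[11] F. J. Narcowich, J. D. Ward, H. Wendland. Sobolev error estimates and a Bernstein inequality for scattered data interpolation via radial basis functions. *Constr. Approx.* 24, 2006.

[12] S. Spigler, M. Geiger, M. Wyart. Asymptotic learning curves of kernel methods: empirical data versus teacher–student paradigm. *J. Stat. Mech.*, 2020.

[13] I. Steinwart, C. Scovel. Mercer's theorem on general domains: on the interaction between measures, kernels, and RKHSs. *Constr. Approx.* 35, 2012.

[14] A. L. Teckentrup. Convergence of Gaussian process regression with estimated hyper-parameters and applications in Bayesian inverse problems. *SIAM/ASA J. Uncertain. Quantif.* 8, 2020.

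[15] H. Triebel. *Theory of Function Spaces II.* Birkhäuser, 1992.

[16] R. Tuo, W. Wang. Kriging prediction with isotropic Matérn correlations: robustness and experimental designs. *J. Mach. Learn. Res.* 21, 2020.

[17] T. Wenzel. Sharp inverse statements for kernel approximation: superconvergence and saturation. arXiv:2601.01808.

[18] G. Wynne, F.-X. Briol, M. Girolami. Convergence guarantees for Gaussian process means with misspecified likelihoods and smoothness. *J. Mach. Learn. Res.* 22, 2021.

# Appendix

## A. Mathematical Preliminaries

### A.1 Sobolev Inequalities

Functions on $\mathcal X$ extend to $\mathbb R^d$ with comparable Sobolev norms. We use the standard interpolation inequalities

$$\|g\|_{H^{(1-\vartheta)\alpha_0+\vartheta\alpha_1}}\lesssim\|g\|_{H^{\alpha_0}}^{1-\vartheta}\|g\|_{H^{\alpha_1}}^{\vartheta}\qquad(0\le\vartheta\le1), \tag{4}$$

$$\|g\|_{C^b}\lesssim\|g\|_{L^2}^{1-\vartheta}\|g\|_{H^\alpha}^{\vartheta}\qquad\big(b\ge0,\ \vartheta=(b+d/2)/\alpha<1\big). \tag{5}$$

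On a fixed ball $B_0\subset\mathcal X$ we also have

$$\|g\|_{C^1(B_0)}\lesssim\|g\|_{L^\infty(B_0)}^{1-1/b}\|g\|_{C^b(B_0)}^{1/b}\qquad(b>1). \tag{6}$$

**Sampling inequality** [1, Theorem 4.1]. If a finite set $X\subset\mathcal X$ has sufficiently small fill distance $h_X=\sup_{x\in\mathcal X}\operatorname{dist}(x,X)$, then

$$\|g\|_{L^2}\lesssim h_X^r\|g\|_{H^r}+h_X^{d/2}\Big(\sum_{x\in X}g(x)^2\Big)^{1/2}. \tag{7}$$

**Localization** [15, Section 2.4.7]. Let $\psi_j=\psi(\cdot-j)$, $j\in d^{-1}\mathbb Z^d$, be a smooth nonnegative partition of unity with $\operatorname{supp}\psi\subset\mathbb B$. For every $\alpha\in\mathbb R$,

$$\|g\|_{H^\alpha(\mathbb R^d)}^2\asymp\sum_j\|\psi_jg\|_{H^\alpha(\mathbb R^d)}^2. \tag{8}$$

### A.2 The Working Scale

Fix a small $\eta>0$ and put

$$h=n^{-(1+\eta)/d},\qquad\sigma=n^{-\ell}.$$

We write $A\lessapprox B$ if $A\le n^{C\eta}B$ for all large $n$, where $C$ does not depend on $\eta$. The threshold for $n$ may depend on $\eta$, so this notation absorbs logarithms and constants that depend on $\eta$. Since $n\lambda=n^{-2\nu/d}\sigma^2$,

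$$h^\nu\sigma\le\sqrt{n\lambda}\lessapprox h^\nu\sigma. \tag{9}$$

With high probability, the following two statements hold.

- The fill distance of the inputs is at most $n^{-(1-\eta)/d}$. This follows from a union bound over a net of $\mathcal X$.
- Each ball $h(j+\mathbb B)$, $j\in d^{-1}\mathbb Z^d$, contains at most $N_0=\lceil1/\eta\rceil+1$ inputs. The failure probability is $O(h^{-d}(nh^d)^{N_0+1})=O(n^{1-\eta N_0})$.

We work on this event. Then (4), (5) and (7) show that if $\|g\|_{\mathcal H}\lessapprox M$ and $(\sum_ig(x_i)^2)^{1/2}\lessapprox h^\nu M$, then

$$\|g\|_{H^\alpha}\lessapprox h^{r-\alpha}M\quad(0\le\alpha\le r),\qquad\|g\|_{C^b}\lessapprox h^{\nu-b}M\quad(0\le b<\nu). \tag{10}$$

This remains true if the sum omits one input that lies within $2h$ of another.

## B. Proofs of Main Theorems

### B.1 Reduction to the Misspecified Case

The following symmetry is from [10]; we include the argument to cover $\lambda=0$. The error operator $f\mapsto f-\hat f_\lambda$ is self-adjoint on $\mathcal H$. Let $(R_{ij})$ be its symmetric matrix in the orthonormal basis $(\sqrt{\mu_j}\,e_j)$.

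Since $\min(s,2-p)>1/\beta$, point evaluations are bounded on $\mathcal H^s$ and on $\mathcal H^{2-p}$. The latter says that $k(x,\cdot)\in\mathcal H^p$. So the error operator is bounded from $\mathcal H^s$ to $\mathcal H^p$, and $\mathcal E_{s,p}^{1/2}$ is the operator norm of the matrix

$$\big(\mu_i^{(1-p)/2}R_{ij}\,\mu_j^{(s-1)/2}\big)_{i,j}.$$

Transposing gives $\mathcal E_{s,p}=\mathcal E_{2-p,\,2-s}$. This substitution preserves $s-p$ and $\tau$. We may therefore assume $s<1$. The target space is then $H^t$, and the error norm is that of $H^\alpha$ with $\alpha=rp\le t$. Note that $2(t-\alpha)/d=\beta(s-p)$.

### B.2 Proof of Theorem 4.1

Fix a non-integer $a\in(\max(1,\tau),\nu)$. Let $m=\lceil a\rceil\ge2$ and fix $b\in(a,\min(m,\nu))$. Define

$$\tilde c=c(m-1)+\frac{a-m+1}{b-m+1}\big(1+(d-1)b\big),$$

and fix $0<\omega<\min\{1/\tilde c,\ell/a\}$. As $b\uparrow\min(m,\nu)$, we have $\tilde c\to c_\nu(a)$. Hence the supremum of $\omega(a-\tau)$ over all these choices is $\chi^-$. It suffices to prove the theorem with $\omega(a-\tau)$ in place of $\chi^-$.

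Set

$$\epsilon=n^{-\omega},\qquad D=\epsilon^{(a-m+1)/(b-m+1)},\qquad\zeta=n^{C_1\eta}\epsilon^a,$$

where $C_1$ is chosen in Step 2. Then $\epsilon\ll D\ll1$, $\sigma\le\epsilon^a$ and $\epsilon^{m-1}D^{b-m+1}=\epsilon^a$. For small $\eta$, also $\zeta\to0$.

**Step 1: A cluster on a curve exists.** Call $(z_0,\dots,z_m)$ a *pattern* if it arises as follows.

- Choose $u_0\in[0,1/4]$, then $u_j-u_0\in[2j\epsilon,(2j+1)\epsilon]$ for $1\le j<m$, and $u_m-u_0\in[D,2D]$.
- Choose a polynomial map $\Gamma:\mathbb R\to\mathbb R^{d-1}$ of degree less than $m$, with coefficients at most $1/(8d)$ in absolute value. Put $z_j=(u_j,\Gamma(u_j))$ for $1\le j\le m$.
- Put $\bar z=(u_0,\Gamma(u_0))$ and choose $z_0\in\bar z+\{0\}\times[\zeta,2\zeta]^{d-1}$.

For large $n$, all these points lie in $\frac12\mathbb B$. In each transverse coordinate, the map from the coefficients of $\Gamma$ to its values at $u_1,\dots,u_m$ has Vandermonde determinant $\asymp\epsilon^{(m-1)(m-2)/2}D^{m-1}$. So the patterns have measure

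$$\asymp\epsilon^{m-1}D\,\big(\epsilon^{(m-1)(m-2)/2}D^{m-1}\zeta\big)^{d-1}\ge\epsilon^{c(m-1)}D^{1+(d-1)b}=\epsilon^{\tilde c}.$$

Take $\asymp h^{-d}$ disjoint balls of radius $h$ in $B_0$. Let $E_j$ be the event that the $j$-th ball contains exactly $m+1$ inputs, and that these form a pattern after the ball is rescaled to $\mathbb B$. Let $q_j$ be the probability that a given ordered tuple of $m+1$ inputs forms a pattern there.

Since $nh^d\to0$, we have $\mathbb P(E_j)=(1+o(1))n^{m+1}q_j$, uniformly in $j$. For $j\ne j'$, we have $\mathbb P(E_j\cap E_{j'})\le n^{2m+2}q_jq_{j'}$. For small $\eta$,

$$\sum_j\mathbb P(E_j)\gtrsim h^{-d}(nh^d)^{m+1}\epsilon^{\tilde c}=n^{1-m\eta-\omega\tilde c}\to\infty.$$

By Chebyshev's inequality, some $E_j$ occurs with high probability. Let $x_c$ be the center of that ball. Put $x_*=x_c+hz_0$, which is an input, and $\bar x=x_c+h\bar z$.

**Step 2: The other inputs control the value at $\bar x$, but not at $x_*$.** Let

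$$\mathcal U=\Big\{g\in\mathcal H:\ \|g\|_{\mathcal H}^2+\frac1{n\lambda}\sum_{x_i\ne x_*}g(x_i)^2\le1\Big\}.$$

For $\lambda=0$, this means $\|g\|_{\mathcal H}\le1$ and $g(x_i)=0$ for all $x_i\ne x_*$. By (9), every $g\in\mathcal U$ satisfies (10) with $M=1$. Thus

$$\Phi(u)=h^{-\nu}g\big(x_c+h(u,\Gamma(u))\big)$$

satisfies $\|\Phi\|_{C^b([u_0,u_m])}\lessapprox1$, and $|\Phi(u_j)|\lessapprox\sigma$ for $1\le j\le m$.

Interpolate $\Phi$ at $u_1,\dots,u_m$. The Lagrange basis polynomials are $O(1)$ at $u_0$. Since $\Phi^{(m-1)}$ is Hölder continuous with exponent $b-m+1$, the divided differences satisfy

$$|\Phi[u_0,\dots,u_m]|=\frac{|\Phi[u_1,\dots,u_m]-\Phi[u_0,\dots,u_{m-1}]|}{u_m-u_0}\lessapprox D^{b-m}.$$

Also $\prod_{j=1}^m|u_0-u_j|\asymp\epsilon^{m-1}D$. The remainder formula gives

$$|g(\bar x)|\lessapprox h^\nu\big(\sigma+\epsilon^{m-1}D^{b-m+1}\big)\le2h^\nu\epsilon^a. \tag{11}$$

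The constant hidden in (11) does not depend on $C_1$.

Let $g_*\in\mathcal U$ maximize $g(x_*)$, and put $P=g_*(x_*)$. Take a smooth cutoff $\psi_0$ that equals one on $\frac12\mathbb B$ and is supported inside $\mathbb B$. Define $\Psi(z)=\psi_0(z)\big(z^{(2)}-\Gamma_1(z^{(1)})\big)$, where superscripts denote coordinates. The function $h^\nu\Psi((\cdot-x_c)/h)$ has $\mathcal H$ norm $O(1)$ and vanishes at every input except $x_*$. Hence

$$P\gtrsim h^\nu\zeta.$$

Choose $C_1$ so large that (11) implies $|g_*(\bar x)|\le P/2$. Since $|x_*-\bar x|\asymp h\zeta$, the mean value theorem gives

$$\|g_*\|_{C^1(B_0)}\gtrsim \frac P{h\zeta}\gtrsim h^{\nu-1}. \tag{12}$$

Comparing (12) with (10) also gives $P\lessapprox h^\nu\zeta\lessapprox h^\nu\epsilon^a$.

**Step 3: The function $g_*$ is large in weak norms.** Fix $r'\in(\max(t,1+d/2),r)$. Apply (5) with Hölder order $1$ and Sobolev order $r'$. Together with (12) and $\|g_*\|_{L^2}\lessapprox h^r$, it gives $\|g_*\|_{H^{r'}}\gtrapprox h^{r-r'}$.

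Now apply (4) between the orders $\alpha$ and $r$, using $\|g_*\|_{H^r}\lesssim1$. Also apply (6), using (12) and $\|g_*\|_{C^b}\lessapprox h^{\nu-b}$. We obtain

$$\|g_*\|_{H^\alpha}\gtrapprox h^{r-\alpha},\qquad\|g_*\|_\infty\gtrapprox h^\nu. \tag{13}$$

**Step 4: The target.** Let $f^*$ be a smooth bump centered at $x_*$, with radius $\epsilon h$ and height $A\asymp(\epsilon h)^\tau$, normalized so that $\|f^*\|_{\mathcal H^s}\le1$. It vanishes at all other inputs.

For $\lambda>0$, KRR minimizes the squared Hilbert norm defining $\mathcal U$, plus $(g(x_*)-A)^2/(n\lambda)$. The minimizer is a multiple of $g_*$, and optimizing over the multiple gives

$$\hat f_\lambda=\frac{AP}{P^2+n\lambda}\,g_* .$$

The same formula holds for $\lambda=0$. By (9), $\sqrt{n\lambda}\lessapprox P$, so the coefficient is $\gtrapprox A/P\gtrapprox\epsilon^{\tau-a}h^{\tau-\nu}$. With (13),

$$\|\hat f_\lambda\|_{H^\alpha}\gtrapprox n^{\omega(a-\tau)}h^{t-\alpha},\qquad\|\hat f_\lambda\|_\infty\gtrapprox n^{\omega(a-\tau)}h^\tau .$$

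For small $\eta$, these dominate $\|f^*\|_{H^\alpha}\lesssim h^{t-\alpha}$ and $\|f^*\|_\infty\lesssim h^\tau$. Since $\eta$ is arbitrarily small, the theorem follows. ∎

### B.3 Proof of Theorem 4.2

The main step is a Bernstein inequality for measures supported on the inputs.

**Proposition B.1.** With high probability, every measure $w=\sum_{i=1}^nw_i\delta_{x_i/h}$ satisfies

$$\|w\|_{H^{-t}(\mathbb R^d)}^2\lessapprox n^{2\chi^+}\Big(\|w\|_{H^{-r}(\mathbb R^d)}^2+\sigma^2\sum_iw_i^2\Big).$$

*Proof.* By (8), it suffices to treat measures supported in one ball $j+\mathbb B$. After a translation, the support is a cluster $Z\in\mathbb B^N$ with $N\le N_0$. For $K=2,4,8,\dots$, define

$$T_K(Z)=\sup\Big\{\Big(K^{-d}\int_{|\xi|\le K}|\mathcal Fw|^2\,d\xi\Big)^{1/2}:\ \operatorname{supp}w\subset Z,\ \|w\|_{H^{-r}}\le1\Big\}.$$

We claim that, for each affine piece $a\mapsto\kappa a-\kappa'$ of $c^*$ on $[0,\nu]$,

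$$|\{Z:T_K(Z)\ge\theta\}|\le C(\log K)^CK^{\kappa'}\theta^{-\kappa}\qquad(\theta>0). \tag{14}$$

The piece of $c$ on $[m-1,m]$ has $\kappa=1+(d-1)m\ge2$ and $\kappa'=(d-1)m(m-1)/2$. Integrating the tail bound of Theorem 3.2 up to $CK^{N-1}$ gives

$$\int_{\mathbb B^N}\Theta_Z(\xi)^\kappa\,dZ\le C(\log K)^CK^{\kappa'}\qquad(|\xi|\le K).$$

Testing against polynomials multiplied by a fixed cutoff shows that $\|w\|_{H^{-r}}\le1$ implies $|\mathcal Fw(\xi)|\lesssim\Theta_Z(\xi)$. Jensen's inequality therefore gives $T_K^\kappa\lesssim K^{-d}\int_{|\xi|\le K}\Theta_Z(\xi)^\kappa\,d\xi$. Markov's inequality proves (14) for the pieces of $c$.

If $\nu<2$, the remaining piece has $\kappa=\kappa_*$ and $\kappa'=\kappa_*-d$. For $\theta\ge CK$, (14) follows from Lemma 3.4. For $\theta\le CK$, it follows from the case $m=1$, because $\kappa_*>d$. This proves the claim.

For a set $E\subset\mathbb B^N$, the probability that some ball contains a tuple of inputs whose rescaled position lies in $E$ is $\lesssim h^{-d}(nh^d)^N|E|\le n|E|$. So (14) and a union bound show that, with high probability,

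$$T_K(Z)^\kappa\le n^{1+\eta}K^{\kappa'+\eta} \tag{15}$$

for all clusters, all dyadic $K$ and all pieces. The failure probability is $\lesssim n^{-\eta}\sum_KK^{-\eta}(\log K)^C$.

Now normalize $\|w\|_{H^{-r}}^2+\sigma^2\sum_iw_i^2=1$. Then $|\mathcal Fw|\le\sqrt N\,n^\ell$ and $\int_{|\xi|\le K}|\mathcal Fw|^2\lesssim K^{2r}$. A dyadic decomposition gives

$$\|w\|_{H^{-t}}\lesssim\sum_KK^{-\tau}\min\{T_K(Z),\,n^\ell,\,K^\nu\}.$$

Write the minimum as $K^a$, where $a\le\nu$ depends on $K$. The terms with $a\le\tau/2$ sum to $O(1)$. For the others, $K^a\le n^\ell$, and (15) gives $K^{c^*(a)-\eta}\le n^{1+\eta}$. Since $c^*(a)\ge da\ge\tau$, for $\eta<\tau/2$ we obtain

$$\frac{\log K}{\log n}\le\min\Big\{\frac1{c^*(a)},\frac\ell a\Big\}+C\eta,$$

with $C$ independent of $\eta$. So there are $O(\log n)$ such terms, and each satisfies $K^{a-\tau}\lessapprox n^{\chi^+}$. Values $a\in(\tau,1)$ are covered because their exponent $(1-\tau/a)\min\{1/d,\ell\}$ is at most the exponent at $a=1$. ∎

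*Proof of Theorem 4.2.* Extend $f^*$ to $\mathbb R^d$ with $\|f^*\|_{H^t}\lesssim1$. Write $f^*=f_0+f_1$, where $f_0$ carries the frequencies $|\xi|\le1/h$, and put $F=f_1(h\,\cdot)$. Then

$$\|f_0\|_{H^r}\lesssim h^{\tau-\nu},\qquad\|f_1\|_{H^\alpha}\lesssim h^{t-\alpha},\qquad\|f_1\|_\infty\lesssim\|F\|_{H^t}\lesssim h^\tau .$$

By (8) and the Sobolev embedding, $\sum_if_1(x_i)^2\lesssim N_0\|F\|_{H^t}^2\lessapprox h^{2\tau}$.

Consider the functional $w\mapsto\sum_iw_iF(x_i/h)$ on the subspace $\{(w,\sigma w)\}$ of $H^{-r}\oplus\mathbb R^n$. By Proposition B.1, its norm is $\lessapprox n^{\chi^+}h^\tau$. The Hahn–Banach theorem gives $G\in H^r(\mathbb R^d)$ and $y\in\mathbb R^n$ with

$$F(x_i/h)=G(x_i/h)+\sigma y_i,\qquad\|G\|_{H^r}+|y|\lessapprox n^{\chi^+}h^\tau .$$

Let $M=n^{\chi^+}h^{\tau-\nu}$. The function $f_0+G(\cdot/h)$ has $\mathcal H$ norm $\lessapprox M$ and residuals $\sigma y_i$. Compare it with $\hat f_\lambda$ in (1), and use (9). This gives

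$$\|\hat f_\lambda\|_{\mathcal H}\lessapprox M,\qquad\sum_i\big(\hat f_\lambda(x_i)-f^*(x_i)\big)^2\lessapprox n\lambda M^2\lessapprox h^{2\nu}M^2 .$$

For $\lambda=0$ the competitor interpolates, so these bounds hold as well.

Thus (10) applies to $\hat f_\lambda-f_0$. Adding the bounds for $f_1$,

$$\|\hat f_\lambda-f^*\|_{H^\alpha}\lessapprox n^{\chi^+}h^{t-\alpha},\qquad\|\hat f_\lambda-f^*\|_\infty\lessapprox n^{\chi^+}h^\tau .$$

The events used do not depend on $f^*$, and $\eta$ is arbitrarily small. ∎

### B.4 Proof of Theorem 5.1

Let $s=(\tau+d/2)/r$ and condition on the inputs. The error $\hat f_\lambda-f^*$ is a centered Gaussian field. The variance of a finite linear combination of values of $f^*$ equals the squared norm of that functional on the RKHS of the covariance. Therefore the largest pointwise variance of the error is $\asymp\mathcal E_s^{\sup}$. Evaluating at a point of largest variance and using Theorem 4.1 gives the lower bound.

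By the same identity and the Sobolev embedding, the increment of the error between $x$ and $x'$ has standard deviation

$$\lesssim\mathcal E_{s,s}^{1/2}\,|x-x'|^{\min(\tau,1)/2}.$$

With high probability, $\mathcal E_{s,s}\le n^C$ and $\mathcal E_s^{\sup}\ge n^{-C}$. Dudley's theorem [5] bounds the expected supremum of a centered Gaussian field by a constant times the integral of the square root of its metric entropy. Here it gives

$$\mathbb E\big[\|\hat f_\lambda-f^*\|_\infty\,\big|\,x_1,\dots,x_n\big]\lesssim\big(\mathcal E_s^{\sup}\log n\big)^{1/2}.$$

Theorem 4.2 and Markov's inequality give the upper bound.

Finally, let $\lambda=0$ and $\nu\ge2$. The inequality $(a-\tau)/c(a)<\tau/d$ is equivalent to $\tau>da/(d+c(a))$. The convex function $d+c(a)$ equals $4d-1$ at $a=2$, where its one-sided slopes are $2d-1$ and $3d-2$. Since $(4d-1)/2$ lies between these slopes,

$$\frac{da}{d+c(a)}\le\frac{2d}{4d-1},$$

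with equality at $a=2$. Hence $\chi^+<\tau/d$ above the threshold. Below it, $\chi^-\ge(2-\tau)/c(2)>\tau/d$. ∎

## C. Proofs of the Cluster Estimates

### C.1 Proof of Theorem 3.2

Constants may depend on $d$, $N$ and $m$. Rotate so that $\xi$ points along the first axis. Let $u\in[-1,1]^N$ be the vector of first coordinates of $Z$, which we may assume distinct. Let $v^{(2)},\dots,v^{(d)}$ be the vectors of the other coordinates.

Suppose $\Theta_Z(\xi)\ge\theta$. Then for one of the functions $\phi=\cos(|\xi|\,\cdot)$ and $\phi=\sin(|\xi|\,\cdot)$, each of $v^{(2)},\dots,v^{(d)}$ belongs to

$$E_u=\Big\{v\in[-1,1]^N:\ \max_{w\in B(v)}\sum_iw_i\phi(u_i)\ge\theta/2\Big\}.$$

It is therefore enough to bound $\int|E_u|^{d-1}\,du$. We use only that $|\phi^{(j)}|\le K^j$.

**Step 1: One-dimensional bounds.** Let $W_u$ be the set of $w$ with $|\sum_iw_iu_i^j|\le1$ for all $j<N$. It contains every $B(v)$. Testing against $\prod_{j\ne i}(U-u_j)$ gives

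$$|w_i|\le2^{N}\prod_{j\ne i}|u_i-u_j|^{-1}\qquad(w\in W_u). \tag{16}$$

For distinct indices $i_1,\dots,i_j$, put $\pi_l(U)=\prod_{l'\le l}(U-u_{i_{l'}})$, with $\pi_0=1$. Newton's formula writes $\phi$ as a combination of $\pi_0,\dots,\pi_{j-1}$ plus a remainder. The coefficient of $\pi_l$ is at most $K^l/l!$ in absolute value, and the remainder is at most $K^j|\pi_j|$. Since $|\sum_iw_i\pi_l(u_i)|\le2^l$ for $w\in W_u$,

$$\Big|\sum_iw_i\phi(u_i)\Big|\le e^2K^{j-1}+NK^j\max_i|w_i\pi_j(u_i)|. \tag{17}$$

For $j=N$ the last term vanishes. This proves $\Theta_Z(\xi)\le2e^2K^{N-1}$, and we may assume $\theta\le2e^2K^{N-1}$.

If $E_u\ne\emptyset$, some $w\in W_u$ has an entry of size at least $\theta/(2N)$. By (16), $\min_i\prod_{j\ne i}|u_i-u_j|\lesssim1/\theta$. Consequently,

$$|\{u:E_u\ne\emptyset\}|\lesssim\theta^{-1}(\log K)^N. \tag{18}$$

Put $\delta=1/(2N(N+1))$ and $C_0=4e^2/\delta$. Let $J$ be the number of integers $j\ge0$ with $\theta\ge C_0K^j$, so that $J<N$. Define

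$$\Pi=\prod_{j=0}^{J-1}\frac{K^j}\theta .$$

The set of $u$ with $\min_{i\ne j}|u_i-u_j|<K^{-dN^2}$ has measure $\lesssim K^{-dN^2}\lesssim\theta^{-1}\Pi^{d-1}$. We discard it. For the remaining $u$, (16) gives $|w_i|\le K^{C_2}$ on $W_u$, where $C_2=C_2(d,N)$.

**Step 2: From positions to weights.** Let $w$ be uniform on a symmetric convex body in $\mathbb R^N$, and let $L$ be a linear functional whose maximum on the body is one. By the Brunn–Minkowski inequality, the density $\varphi$ of $L(w)$ is largest at zero and satisfies $\varphi(x)\ge\varphi(0)(1-|x|)^{N-1}$ for $|x|<1$. Hence $\varphi(0)\le N/2$, and $\mathbb P(|L(w)|<\delta)\le N\delta$.

For $v\in E_u$, apply this on $B(v)$ to the $N$ coordinates and to $w\mapsto\sum_iw_i\phi(u_i)$. Each coordinate has maximum at least one, since $B(v)$ contains the coordinate vectors. It follows that at least half of the volume of $B(v)$ lies in

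$$G=\Big\{w\in W_u:\ \min_i|w_i|\ge\delta,\ \Big|\sum_iw_i\phi(u_i)\Big|\ge\delta\theta/2\Big\}.$$

This set does not depend on $v$. Lemma 3.3 therefore gives

$$|E_u|\lesssim\int_G\frac{dw}{|w_1\cdots w_N|}. \tag{19}$$

**Step 3: The logarithmic measure of $G$.** Given $w\in G$, choose $i_1,\dots,i_J$ by the weighted Leja rule: $i_{j+1}$ maximizes $|w_i\pi_j(u_i)|$. For $j<J$, (17) and $\theta\ge C_0K^j$ show that this maximum is at least $\delta\theta K^{-j}/(4N)$. In particular, the indices are distinct.

Let $I$ be the set of chosen indices, and let $V_I$ be the absolute value of the Vandermonde determinant of $(u_i)_{i\in I}$. Multiplying the maxima gives

$$V_I\prod_{i\in I}|w_i|\gtrsim\Pi^{-1}.$$

Partition $G$ according to $I$. On the part belonging to $I$, the integrand in (19) is $\lesssim\Pi\,V_I\prod_{i\notin I}|w_i|^{-1}$. For fixed $(w_i)_{i\notin I}$, the $J$ conditions $|\sum_iw_iu_i^j|\le1$, $j<J$, confine $(w_i)_{i\in I}$ to a set of volume $2^J/V_I$. Each remaining coordinate ranges over $\delta\le|w_i|\le K^{C_2}$ and contributes a factor $O(\log K)$. Thus

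$$|E_u|\lesssim\Pi\,(\log K)^N .$$

Together with (18), this bounds the measure in the theorem by $C(\log K)^C\theta^{-1}\Pi^{d-1}$. Finally, $\Pi\le C_0^m\prod_{j<m}(K^j/\theta)$, because $K^j/\theta\le1$ for $j<J$ and $K^j/\theta>1/C_0$ for $j\ge J$. ∎

### C.2 Proof of Lemma 3.4

We may assume that the points are distinct and that no three are collinear. For $S\subset Z$, let $w(S)$ be the total weight of $S$. If $\varphi$ equals the indicator of $S$ on $Z$, then $|w(S)|\le\|\varphi\|_{H^r}$. In particular, $|w(Z)|\lesssim1$. By scaling, a function supported in a ball of radius $O(R)$, $R\le2$, whose $j$-th derivatives are $O(MR^{-j})$ has $H^r$ norm $O(MR^{-\nu})$.

**Step 1: Merging.** Start with singletons, each represented by its own point. Repeatedly merge two groups at minimal distance $\varrho$, moving the weight of one group $S$ from its representative to the representative of the other.

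At such a step, $\operatorname{dist}(S,Z\setminus S)=\varrho$, and the merged group has diameter at most $N\varrho$. The step changes $\mathcal Fw(\xi)$ by $O(|w(S)|\min\{1,K\varrho\})$. The final measure is a single atom of weight $w(Z)$. So if $|\mathcal Fw(\xi)|\ge Ky$ with $y$ large, then at some step

$$L:=\varrho\,|w(S)|\gtrsim y\max\{1,K\varrho\}. \tag{20}$$

**Step 2: Test functions.** Label the points so that $z_1\in S$, $z_2\notin S$ and $|z_1-z_2|=\varrho$. Among the other points, let $z_3$ and $z_4$ be the nearest and second nearest to $z_1$. If either does not exist, read its distance from $z_1$ as $2$. Put

$$R=\max\{\varrho,|z_3-z_1|\},\qquad R'=\max\{\varrho,|z_4-z_1|\}.$$

First, we claim that

$$L\lesssim R^{1-\nu}. \tag{21}$$

If $R\le4N\varrho$, use a smoothed indicator of the $\varrho/2$-neighborhood of $S$, whose norm is $O(\varrho^{-\nu})$. Otherwise $S=\{z_1\}$. Take an affine function with gradient of size $1/\varrho$ that equals one at $z_1$ and zero at $z_2$. Cut it off between the radii $R/2$ and $R$ around $z_1$. The result has norm $O(R^{1-\nu}/\varrho)$, which proves (21).

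For large $y$, (20) and (21) force $z_3$ to exist. Let $\gamma$ be the angle between $z_2-z_1$ and $z_3-z_1$. Second, we claim that

$$L\sin\gamma\lesssim(R')^{1-\nu}. \tag{22}$$

If $R'\le4NR$, this follows from (21). Otherwise $S\subset\{z_1,z_3\}$. The indicator of $S$ has slope at most $1/\varrho$ from $z_1$ to each of $z_2$ and $z_3$. So it agrees on these three points with an affine function whose gradient is at most $2/(\varrho\sin\gamma)$. Cutting this function off between the radii $R'/2$ and $R'$ proves (22).

**Step 3: Volume.** Fix the labels, and fix the integer $j\ge0$ with $2^{j-1}<\max\{1,K\varrho\}\le2^j$. By (20)–(22),

$$|z_2-z_1|\le\frac{2^j}K,\qquad|z_3-z_1|\lesssim(2^jy)^{-1/(\nu-1)},\qquad\sin\gamma\lesssim\frac{|z_4-z_1|^{1-\nu}}{2^jy}.$$

Integrate over $z_3$, then over $z_2$, and then over the remaining points. The factor $|z_4-z_1|^{-(\nu-1)(d-1)}$ is integrable because $\nu<2$. The resulting measure is

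$$\lesssim(2^j/K)^d\,(2^jy)^{-d/(\nu-1)-(d-1)}=K^{-d}y^{-\kappa_*}\,2^{j(d-\kappa_*)}.$$

Since $\kappa_*>d$, summing over $j$ and over the labelings completes the proof. ∎
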